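# Small Random Deformations Break the Central Limit Theorem for the Scattering Transform and its Neural Activation Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of the neural activation scattering transform (NAST) change little when the input is slightly deformed. For fractional Brownian motion they also obey a central limit theorem (CLT) at large scales once the wavelet has two vanishing moments. We ask whether this CLT survives a small random deformation. In general it does not, and further vanishing moments do not help. For a randomly deformed fractional Brownian field on $\mathbb R^d$ with Hurst index $H$, we prove central and non-central limit theorems in which the Hermite rank is replaced by the order at which the network responds to a deformed linear trend. For the modulus and ReLU, every bounded stationary deformation of finite range, other than a translation, produces a Rosenblatt-type limit when $H>1-d/4$. For exponentially decaying wavelets, we find all non-affine activations, Hurst indices and dimensions for which the second-order CLT is stable. We also show that the instability occurs at every depth, and we locate the scale at which it sets in.

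## 1. Introduction

The scattering transform (ST) of Mallat [1] alternates wavelet convolutions with the modulus. It was designed to be insensitive to small deformations
$$L_\tau X(x)=X(x-\tau(x)).$$
Bruna, Mallat, Bacry and Muzy [2] proved that the second-order scattering moments of fractional Brownian motion decay like $2^{-j/2}$ in the second scale $j$. They interpret a slower decay as a sign of intermittency.

Liu, Sheu and Wu [3] allowed general activation functions and obtained two kinds of results for the resulting NAST. The first bounds the effect of an independent stationary deformation on the coefficients of a stationary input [3, Lemma 2]. The second consists of limit theorems at large scales. For fractional Brownian motion, the CLT holds if $2(\alpha-H)>1/\mathbf r$, where $\alpha$ is the order of vanishing of the wavelet at frequency zero and $\mathbf r$ is the Hermite rank of the activation [3, Theorem 2]. Thus $\alpha\ge2$ suffices for every $H$ and every activation.

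The two kinds of results are not combined in [3], although inference from warped data needs both. Our question is: *is the central limit theorem itself stable under small deformations?*

The obstruction is visible on a linear function, which $L_\tau$ maps to $v\cdot x-v\cdot\tau(x)$. A wavelet removes the first term but not the second. At the scale of the wavelet, the low-frequency part of a fractional Brownian field is nearly linear, and its slope can have long memory. The deformation carries this slope into the pass band, and the activation returns it to low frequencies.

### 1.1. Our contribution

We first prove limit theorems for the NAST of a deformed fractional Brownian field (Theorem 1). They are governed by an integer that we call the *trend rank*.

We then answer the question. For convex activations and $H\ge 1-d/4$, the CLT fails under every admissible deformation that is not a translation (Theorem 2). For an exponentially decaying wavelet and a non-affine activation, the second-order CLT holds under all admissible deformations exactly in the following ranges (Theorem 3).

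| Activation | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| even plus linear (modulus, ReLU, softplus, GELU) | $H<3/4$ | $H<1/2$ | $H<1/4$ | none |
| all others (tanh, sigmoid, ReLU with a bias) | $H\le1/2$ | none | none | none |

Outside these ranges, arbitrarily small smooth deformations destroy it. Theorem 4 extends the instability to modulus and ReLU networks of any depth. Theorem 5 describes the transition between the two regimes.

Throughout, $\star$ denotes convolution, $\Rightarrow$ denotes convergence of finite-dimensional distributions, and $C$ is a constant that may change from line to line. Section 2 contains the assumptions. Section 3 defines the trend rank and reviews related work. The results are stated in Section 4 and proved in Section 5. Two auxiliary lemmas are proved in the appendices.

## 2. Preliminaries

We call a function $g$ *rapidly decreasing* if $(1+|x|)^pg(x)$ is bounded for every $p$.

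**Assumption 1.** The wavelet $\psi:\mathbb R^d\to\mathbb R$ is rapidly decreasing and nonzero in $L^2$, and $\int\psi(x)\,dx=0$, $\int x\psi(x)\,dx=0$.

Put $\psi_j(x)=2^{-jd}\psi(2^{-j}x)$ and $\Psi(\lambda)=\int e^{-i\lambda\cdot x}\psi(x)\,dx$. Any number of further moments may vanish, so the Meyer wavelet is allowed.

### 2.1. Fractional Brownian fields and Wiener–Itô integrals

Fix $H\in(0,1)$. Let $B$ be the continuous centered Gaussian field with $B(0)=0$ and $\mathbb E(B(x)-B(y))^2=|x-y|^{2H}$. For a constant $b>0$,
$$B(x)=b\int(e^{i\lambda\cdot x}-1)|\lambda|^{-H-d/2}\,W(d\lambda),\tag{1}$$
where $W$ is a standard Hermitian Gaussian random measure.

Let $\mathfrak H$ be the closed linear span of the variables $B(x)$ in $L^2$. The multiple integral $I_\ell$ maps $h_1\otimes\dots\otimes h_\ell$ to the Wick product of $h_1,\dots,h_\ell\in\mathfrak H$. For symmetric $f$ we have $\mathbb EI_\ell(f)^2=\ell!\|f\|^2$.

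We use the fourth moment theorem of Nualart, Peccati and Tudor [4, Theorems 5.2.7 and 6.2.3]. It states that a vector of multiple integrals of fixed orders is asymptotically Gaussian if its covariance matrix converges and each of its kernels $f$, of order $\ell$, has contractions $\|f\otimes_qf\|\to0$ for $1\le q<\ell$.

### 2.2. Random deformations

**Assumption 2.** The field $\tau:\mathbb R^d\to\mathbb R^d$ is continuous, strictly stationary, independent of $B$, and bounded by a deterministic constant. It has finite range: for some $D$, its restrictions to any two sets at distance greater than $D$ are independent.

We call such a $\tau$ *admissible*. It is *smooth* if each of its derivatives is bounded by a deterministic constant. It is a *translation* if it equals a deterministic constant almost surely.

Our examples are built as follows. Take $u_0\in C_c^\infty(\mathbb R^d)$ and a number $D_0$ larger than the diameter of its support. From a unit Poisson process, delete every point that has another point within distance $D_0$. The remaining set $\Pi$ is stationary with intensity $\nu>0$. Attach bounded i.i.d. marks $\theta_x$ and put
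$$u=\sum_{x\in\Pi}\theta_x\,u_0(\cdot-x).\tag{2}$$
For any unit vector $e$, the deformation $\tau=ue$ is smooth and admissible.

## 3. Neural activation scattering transform of a deformed field

Fix Lipschitz functions $A_1,\dots,A_n:\mathbb R\to\mathbb R$ and integers $j_1,\dots,j_n$. The NAST of [3] along this path is
$$UX=A_n\big(\cdots A_2(A_1(X\star\psi_{j_1})\star\psi_{j_2})\cdots\star\psi_{j_n}\big).$$
Write $\mathcal N(X)=UX(0)$. Adding an affine function to $X$ does not change $\mathcal N(X)$. Moreover,
$$|\mathcal N(X)-\mathcal N(X')|\le\int K(x)\,|X(x)-X'(x)|\,dx,\tag{3}$$
where $K(-\cdot)$ is a multiple of $|\psi_{j_1}|\star\dots\star|\psi_{j_n}|$ and is rapidly decreasing. We study the input to the next activation,
$$Z_j^\tau(t)=(UL_\tau B)\star\psi_j(2^jt),\qquad j\to\infty.$$
The case $n=1$ corresponds to the second-order NAST.

**Definition 1 (Trend rank).** The *trend response* is
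$$\Phi(v)=\mathbb E\,\mathcal N\big(L_\tau(B+v\cdot x)\big)=\mathbb E\,\mathcal N(L_\tau B-v\cdot\tau),\qquad v\in\mathbb R^d.$$
It is $C^\infty$ by Lemma 2 below. Write its Taylor series at $0$ as $\sum_\ell\langle c_\ell,v^{\otimes\ell}\rangle$, with symmetric tensors $c_\ell$. The *trend rank* is
$$r=\inf\{\ell\ge1:c_\ell\ne0\}\in\mathbb N\cup\{\infty\}.$$

For a translation, $\Phi$ is constant and $r=\infty$.

### 3.1. Related results

Later limit theorems for the ST treat quadratic activations at any depth [5] and a double scaling limit for non-Gaussian inputs [6]. The recent paper [7] extends stationary scattering to general filters and considers randomly time-changed inputs. To our knowledge, the large-scale limits of the ST of a deformed input have not been determined.

Removing long memory with vanishing moments is a standard device [8]. It is known to fail for inputs that are non-Gaussian at large scales, such as the Rosenblatt process [9]. Our input has the same large-scale limit as $B$. Bardet and Bertrand [10] prove a wavelet CLT under random sampling, with sampling times that are observed and become dense. Bai and Taqqu [11] point out that Hermite ranks above one are unstable under perturbations. Here the unstable quantity is the number of vanishing moments.

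Several ideas below come from elsewhere. The mechanism described in Section 1 is known in cosmology: Zaldarriaga [12] showed that the small-scale power of the lensed microwave background follows the square of its large-scale gradient. Defining a rank through the response to a shift follows Ho and Hsing [13]. The three regimes of Theorem 1 follow the pattern of [14–16].

## 4. Main Results

Assumptions 1 and 2 hold throughout.

### 4.1. Large-scale limit theorems

Let $V_0$ be the centered Gaussian field with covariance $\int\psi(t-x)\psi(t'-x)\,dx$. For a nonzero symmetric tensor $c$ of order $r$ with $r(1-H)<d/2$, put
$$V_c(t)=b^r\int'e^{i(\lambda_1+\dots+\lambda_r)\cdot t}\,\Psi(\lambda_1+\dots+\lambda_r)\,\langle c,i\lambda_1\otimes\dots\otimes i\lambda_r\rangle\prod_{k=1}^r\frac{W(d\lambda_k)}{|\lambda_k|^{H+d/2}}.$$
Here $\int'$ is the multiple Wiener–Itô integral and the pairing is bilinear. The kernel is symmetric and nonzero. Hence $V_c(t)$ is a nonzero element of the $r$-th chaos, and it is non-Gaussian if $r\ge2$.

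**Theorem 1.** *Put $\Delta=r(1-H)$. Assume that $\min(\Delta,d/2)<2-H$, which is automatic if $d\le2$ or $r\le2$.*

*(a) If $\Delta>d/2$, or if $(d,H)=(1,1/2)$, then $2^{jd/2}Z_j^\tau\Rightarrow\kappa V_0$, where $\kappa^2$ is the integral of the covariance function of $UL_\tau B$.*

*(b) If $\Delta=d/2$ and $(d,H)\neq(1,1/2)$, then $j^{-1/2}2^{jd/2}Z_j^\tau\Rightarrow\kappa V_0$ for some $\kappa>0$.*

*(c) If $\Delta<d/2$, then $2^{j\Delta}Z_j^\tau\Rightarrow V_{c_r}$.*

*In each case the normalized variables are bounded in $L^2$.*

We say that *the CLT holds* if $2^{jd/2}Z_j^\tau\Rightarrow\kappa V_0$ for some $\kappa\ge0$. We say that it *fails* if $2^{jd/2}Z^\tau_j(0)$ is not even tight, as happens in cases (b) and (c). A final activation can be added by the delta method or the continuous mapping theorem, as in [3].

**Remark 1.** For $d=1$, the law of $V_c$ is, up to a constant factor, the one obtained by putting $\alpha=1$ in [3, Theorem 4]. In this sense a deformation leaves every wavelet with a single vanishing moment.

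**Remark 2.** After centering, the proof allows any nonzero rapidly decreasing function as the last filter. The same three regimes therefore hold for pooled NAST coefficients and for empirical scattering moments over large cubes.

### 4.2. Stability and instability of the second-order NAST

In this subsection $n=1$ and $A=A_1$. We call $A$ *even plus linear* if $A(x)-A(-x)$ is linear in $x$.

**Theorem 2.** *Let $A$ be convex and not affine, and let $\tau$ not be a translation. Then $r\le2$, with equality if $A$ is even plus linear. In particular, the CLT fails whenever $H\ge1-d/4$.*

**Corollary 1.** *If $\tau$ is not a translation and $H>1-d/4$, then for every $j_1$ the limit*
$$\lim_{j\to\infty}2^{j(2-2H)}\,\mathbb E\big|\,|L_\tau B\star\psi_{j_1}|\star\psi_j\big|$$
*exists in $(0,\infty)$.*

For $d=1$ and $H>3/4$, any such deformation therefore changes the logarithmic slope of the second-order moments from $-1/2$ to $2H-2$. By the criterion of [2], the deformed process looks intermittent.

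**Theorem 3.** *Assume that $|\psi(x)|\le Ce^{-|x|/C}$ and that $A$ is not affine. The CLT holds for every admissible $\tau$ if and only if at least one of the following conditions holds:*

*(i) $d=1$ and $H\le1/2$;*

*(ii) $A$ is even plus linear and $H<1-d/4$.*

*Otherwise there is a smooth admissible $\tau$ such that the CLT fails for $\varepsilon\tau$ for all sufficiently small $\varepsilon>0$.*

### 4.3. Instability at every order

A deep network is not a convex function of its input, so the proof of Theorem 2 does not apply. Homogeneity can be used instead.

**Theorem 4.** *Let $n$ be arbitrary. Assume that $A_k(sx)=sA_k(x)$ for all $s>0$ and all $k$, and that $\mathbb E\,UB(0)\ne0$. Then there is a smooth admissible $\tau$ such that $\varepsilon\tau$ has trend rank at most $2$ for all sufficiently small $\varepsilon>0$. If $H\ge1-d/4$, the CLT fails for these deformations.*

For modulus and ReLU networks, the condition $\mathbb E\,UB(0)\neq0$ only excludes paths whose output vanishes identically.

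### 4.4. The scale of the transition

By (3), $\|Z_j^{\varepsilon\tau}(t)-Z_j^0(t)\|_2\le C\varepsilon^H$ uniformly in $j$. This is consistent with the results above, because $Z_j^0$ itself tends to zero. The next theorem shows that the law changes at the scale $2^j\approx\varepsilon^{-4/(4H+d-4)}$.

**Theorem 5.** *Let $n=1$, $A_1=|\cdot|$ and $1-d/4<H<2-d/2$, and let $\tau$ not be a translation. Suppose that $\varepsilon_j\ge0$ and $\varepsilon_j^2\,2^{j(2H-2+d/2)}\to s\in[0,\infty)$. Then*
$$2^{jd/2}Z_j^{\varepsilon_j\tau}\Rightarrow\kappa_0V_0+sV_c,\qquad c=\frac{\mathbb E\big[(\tau\star\psi_{j_1}(0))^{\otimes2}\big]}{\sqrt{2\pi}\,\sigma_0}.$$
*Here $\kappa_0V_0$ is the limit without deformation, $\sigma_0^2=\mathbb E(B\star\psi_{j_1}(0))^2$, and $V_0$ and $V_c$ are independent.*

## 5. Proofs of Results in Section 4

We show that the deformed NAST is a Wick polynomial in the plain increments of $B$, plus a remainder with shorter memory. The instability theorems then reduce to showing that $c_1$ or $c_2$ is nonzero.

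The shift $(\tau,B)\mapsto(\tau(x+\cdot),B(x+\cdot)-B(x))$ preserves the joint law. For a functional $F$ of $(\tau,B)$, let $F(x)$ denote its composition with this shift. For rapidly decreasing $g$, put
$$M_T(F,g)=\int g(x)F(Tx)\,dx.$$
With $\tilde g(y)=\int g(x)g(x+y)\,dx$, we have
$$T^d\,\mathbb EM_T(F,g)^2=\int\mathbb E[F(0)F(x)]\,\tilde g(x/T)\,dx.\tag{4}$$
If $F=\mathcal N(L_\tau B)$ and $T=2^j$, then
$$\sum_ka_kZ_j^\tau(t_k)=M_T(F-\mathbb EF,g),\qquad g=\sum_ka_k\psi(t_k-\cdot).$$
By the Cramér–Wold device, it suffices to study $M_T$.

For $R\ge1$, let $\mathfrak H_R$ be the closed span of $\{B(x):|x|\le R\}$.

**Lemma 1.** *(i) For $\varphi\in C_c^\infty$ there is a unique $\varphi^\sharp\in\mathfrak H$ with $\mathbb E[\varphi^\sharp B(x)]=\varphi(x)-\varphi(0)$ for all $x$. It satisfies $\|\varphi^\sharp\|\le C\|\varphi\|_{W^{d+1,2}}$.*

*(ii) The rule $m(B(x))=x$ extends to a linear map $m:\mathfrak H_R\to\mathbb R^d$ of norm at most $CR^{1-H}$.*

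*(iii) Give $\mathfrak H_R$ the weight $1-H$, and give its subspace $\mathfrak H_R^0=\ker m$ the weight $2-H$. If $h$ and $h'$ belong to spaces with weights $a$ and $a'$, then*
$$|\mathbb E[h(0)h'(x)]|\le C(1+|x|/R)^{-a-a'}\|h\|\|h'\|.$$

Call $F\in L^2$ *$R$-local* if it depends only on the restrictions of $\tau$ and $B$ to $\{|x|\le R\}$. Then $\mathbb E[F\mid B]=\sum_\ell I_\ell(f_\ell)$ with symmetric $f_\ell\in\mathfrak H_R^{\otimes\ell}$. We set
$$c_\ell(F)=m^{\otimes\ell}f_\ell,\qquad\text{so that}\qquad|c_\ell(F)|\le(CR)^\ell\|F\|_2.$$

A *quasi-local* functional is a series $F=\sum_{R\in\mathbb N}F_R$ with $R$-local terms such that $[F]_p:=\sum_RR^p\|F_R\|_2<\infty$ for every $p$. We put $c_\ell(F)=\sum_Rc_\ell(F_R)$.

Let $\mathbb E_B$ denote expectation over $B$ with $\tau$ fixed. Fix $\chi\in C_c^\infty$ equal to $1$ on the unit ball and supported in the ball of radius $2$. For smooth $\varphi$, put $\varphi_R=\big(\chi(\cdot/R)(\varphi-\varphi(0))\big)^\sharp$.

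**Lemma 2.** *The functionals $F^\varepsilon=\mathcal N(L_{\varepsilon\tau}B)$, $0\le\varepsilon\le1$, have quasi-local decompositions with the following properties.*

*(i) $\mathbb E_B|F_R^\varepsilon|^2\le C_pR^{-p}$ for every $p$, and $\mathbb E_B|F_R^\varepsilon-F_R^0|^2\le C\varepsilon^{2H}$.*

*(ii) The trend response of $\varepsilon\tau$ is $C^\infty$, and its Taylor coefficients are $c_\ell(F^\varepsilon)$.*

*(iii) If $\varphi$ and its derivatives are bounded, then*
$$\partial_\delta^2\,\mathbb E_B\,\mathcal N\big(L_{\varepsilon\tau}(B+\delta\varphi)\big)\Big|_{\delta=0}=\sum_R\mathbb E_B\big[F_R^\varepsilon\,(\varphi_R^2-\|\varphi_R\|^2)\big].$$
*Here $\|\varphi_R\|\le CR^{d}\|\varphi\|_{C^{d+1}}$. For $|\delta|\le1$, each derivative in $\delta$ is bounded in terms of $\|\varphi\|_{C^{d+1}}$, uniformly in $\varepsilon$ and in the realization of $\tau$.*

Let $G_i=B(e_i)$, where $e_1,\dots,e_d$ is the standard basis. For a symmetric tensor $c$ of order $\ell$, define
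$$\mathcal W(c)=I_\ell\Big(\sum c_{i_1\dots i_\ell}\,G_{i_1}\otimes\dots\otimes G_{i_\ell}\Big).$$
This functional is $1$-local. It has $c_\ell(\mathcal W(c))=c$, and its other coefficients vanish.

### 5.1. A reduction principle

**Proposition 1.** *Let $L\ge0$ and $\gamma=\min\{(L+1)(1-H),\,2-H\}$. Let $F$ be quasi-local with $c_0(F)=\dots=c_L(F)=0$. Then*
$$|\mathbb E[F(0)F(x)]|\le C\,[F]_{L+4}^2\,(1+|x|)^{-2\gamma},\tag{5}$$
*where $C$ depends only on $d$, $H$, $L$ and the range $D$. If $\gamma>d/2$, then $T^{d/2}M_T(F,g)$ converges in law to a centered Gaussian variable with variance $\|g\|_2^2\int\mathbb E[F(0)F(x)]\,dx$.*

*Proof.* **Step 1: the covariance.** Replace $F_R$ by $F_R-\sum_{\ell\le L}\mathcal W(c_\ell(F_R))$. This leaves $F$ unchanged and multiplies $\|F_R\|_2$ by at most $CR^L$. Since $2\gamma<4$, it suffices to prove
$$|\mathbb E[F(0)F'(x)]|\le C(1+|x|/R)^{-2\gamma}\|F\|_2\|F'\|_2\tag{6}$$
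for $R$-local $F,F'$ whose coefficients $c_0,\dots,c_L$ vanish.

Write $F=\bar F+\tilde F$ with $\bar F=\mathbb E[F\mid B]=\sum_\ell I_\ell(f_\ell)$, and split $F'$ in the same way. The mixed terms vanish. Conditioning on $B$ shows that $\mathbb E[\tilde F(0)\tilde F'(x)]=0$ for $|x|>2R+D$.

By Lemma 1, the compression to $\mathfrak H_R$ of the shift by $x$ has norm at most $\min\{1,C(1+|x|/R)^{2H-2}\}$. The chaoses of order $\ell>L$ together contribute at most the $(L+1)$-th power of this number times $\|F\|_2\|F'\|_2$.

Now let $1\le\ell\le L$, and let $P$ be the projection of $\mathfrak H_R$ onto the orthogonal complement of $\mathfrak H_R^0$. The map $m$ is injective on that complement, so $m^{\otimes\ell}f_\ell=0$ implies $P^{\otimes\ell}f_\ell=0$. Hence
$$f_\ell=\sum_{i=1}^\ell\big(P^{\otimes(i-1)}\otimes(1-P)\otimes1^{\otimes(\ell-i)}\big)f_\ell .$$
This proves the following property, which is immediate when $\ell>L$.

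> $(*)$ The kernel $f_\ell$ is a sum of at most $\ell$ tensors of norm at most $\|f_\ell\|$. Each lies in a tensor product of spaces $\mathfrak H_R$ and $\mathfrak H_R^0$ whose weights add up to at least $\gamma$.

Applying Lemma 1(iii) to each factor gives (6) for the chaoses $\ell\le L$. This proves (5).

Assume from now on that $\gamma>d/2$. By (4) and (5), the variance of $T^{d/2}M_T(F,g)$ has the stated limit and is at most $C[F]_{L+4}^2\|g\|_2^2$. By approximation, we may therefore assume that $g$ is continuous with compact support, that $F$ is local, that $\bar F$ has finitely many chaoses, and that $\tilde F$ is bounded.

**Step 2: the term $\tilde F$.** Given $B$, the field $\tilde F(x)$ is centered, bounded and finitely dependent. The $k$-th conditional cumulant of $T^{d/2}M_T(\tilde F,g)$ is therefore $O(T^{d-kd/2})$, which tends to zero for $k\ge3$. The conditional variance equals
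$$\int M_T(\Gamma_y,g^2)\,dy+o(1),\qquad \Gamma_y=\mathbb E[\tilde F(0)\tilde F(y)\mid B].$$
The functionals $\Gamma_y$ are local and uniformly bounded, and they vanish for large $|y|$. Applying (5) with $L=0$ to $\Gamma_y-\mathbb E\Gamma_y$ shows that the conditional variance converges in $L^2$ to a constant.

It follows that the conditional characteristic function converges in probability to a deterministic Gaussian one. Since $\bar F$ is a function of $B$, it remains to treat $\bar F$.

**Step 3: the term $\bar F$.** Fix $f=f_\ell$ and $1\le q<\ell$, and let $f^x$ be the shift of $f$ by $x$. The $\ell$-th kernel of $T^{d/2}M_T(\bar F,g)$ is $k_T=T^{-d/2}\int g(x/T)f^x\,dx$. Thus
$$\|k_T\otimes_qk_T\|^2\le CT^{-2d}\int_{|x_i|\le CT}\big|\langle f^{x_1}\otimes_qf^{x_2},f^{x_4}\otimes_qf^{x_3}\rangle\big|\,dx_1\cdots dx_4 .$$

Split the four copies of $f$ by $(*)$. Each resulting term is the trace of a product in which four Hilbert–Schmidt operators alternate with four tensor products of compressed shifts. By Lemma 1(iii), its modulus is at most
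$$C\prod_{i=1}^4(1+|x_i-x_{i+1}|)^{-\beta_i},\qquad x_5=x_1.$$
Here $\beta_i>0$ is the total weight of the factors that are paired along the edge $(i,i+1)$. Each vertex contributes at least $\gamma$ to its two edges together.

Suppose that all $\beta_i<d$ and $\sum\beta_i<3d$. Choose $p_i$ with $\beta_i/d<1/p_i<1$ and $\sum1/p_i=3$. Young's convolution inequality bounds the contribution of this term by
$$CT^{-2d}\,T^d\prod_{i=1}^4T^{d/p_i-\beta_i}=CT^{2d-\sum\beta_i}.\tag{7}$$

We claim that $\sum\min(\beta_i,d)>2d$ in all cases.

- If no $\beta_i$ reaches $d$, the sum is at least $4\gamma>2d$.
- If exactly one does, the two vertices off that edge give at least $2\gamma>d$ to the other three edges.
- If at least two do, the claim follows because all $\beta_i$ are positive.

We may therefore decrease the exponents so that $\beta_i<d$ and $2d<\sum\beta_i<3d$. Then (7) tends to zero, and the fourth moment theorem completes the proof. ∎

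By (4) and (5), the hypotheses of Proposition 1 also give
$$\|M_T(F,g)\|_2\le C_{g,\gamma'}[F]_{L+4}\,T^{-\gamma'}\qquad\text{if }0\le\gamma'\le\gamma\text{ and }\gamma'<d/2.\tag{8}$$

### 5.2. Proof of Theorem 1

Let $F=\mathcal N(L_\tau B)-\mathbb E\,\mathcal N(L_\tau B)$.

*Proof of (a).* If $\Delta>d/2$, choose $L<r$ with $(L+1)(1-H)>d/2$. By hypothesis $2-H>d/2$, so Proposition 1 applies.

If $(d,H)=(1,1/2)$, the covariance in Lemma 1(iii) vanishes for $|x|>2R$. We may then give $\mathfrak H_R$ the weight $1$, and the proof of Proposition 1 applies with $L=0$ and $\gamma=1$.

In cases (b) and (c), the functional $F-\mathcal W(c_r)$ satisfies the hypotheses of Proposition 1 with $L=r$ and $\gamma>\Delta$. Its contribution to $M_T$ has $L^2$ norm $O(T^{-d/2})$ in case (b), and $o(T^{-\Delta})$ in case (c) by (8). So only $\mathcal W(c)$ with $c=c_r$ matters.

Let $W_T$ be the noise that represents $T^{-H}B(T\cdot)$ in (1). It has the same law as $W$. Put
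$$\check g(\lambda)=\int e^{i\lambda\cdot x}g(x)\,dx,\qquad D_T(\lambda)=\big(T(e^{i\lambda\cdot e_k/T}-1)\big)_{k\le d}.$$
Then
$$T^\Delta M_T(\mathcal W(c),g)=b^r\int'\check g\Big(\sum_k\lambda_k\Big)\Big\langle c,\bigotimes_kD_T(\lambda_k)\Big\rangle\prod_k\frac{W_T(d\lambda_k)}{|\lambda_k|^{H+d/2}}.\tag{9}$$

*Proof of (c).* We have $D_T(\lambda)\to i\lambda$ and $|D_T(\lambda)|\le|\lambda|$. Since $2\Delta<d$, the Riesz composition formula gives
$$\int\Big|\check g\Big(\sum_k\lambda_k\Big)\Big|^2\prod_k|\lambda_k|^{2-2H-d}\,d\lambda_k=C\int|\check g(\lambda)|^2|\lambda|^{2\Delta-d}\,d\lambda<\infty.$$
The kernel in (9) therefore converges in $L^2$. For $g=\psi(t-\cdot)$ we have $\check g(\lambda)=e^{i\lambda\cdot t}\Psi(\lambda)$, which identifies the limit as $V_c$.

*Proof of (b).* Here $r\ge2$. As $|x|\to\infty$,
$$\mathbb E[G_i(0)G_k(x)]=\tfrac12\partial_i\partial_k|x|^{2H}+O(|x|^{2H-3}).$$
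Hence the covariance function of $\mathcal W(c)$ is $\Omega(x/|x|)|x|^{-d}+O(|x|^{-d-1})$ for a continuous function $\Omega$. By (4), the variance of (9) is $(\omega\|g\|_2^2+o(1))\log T$, where $\omega$ is the integral of $\Omega$ over the unit sphere.

To see that $\omega>0$, choose $v$ with $\langle c,v^{\otimes r}\rangle\neq0$ and nonzero reals $t_1,\dots,t_r$ with sum zero. Let $\lambda=(\lambda_1,\dots,\lambda_r)$ lie in a narrow cone around $(t_1v,\dots,t_rv)$, with $|\lambda|\le\delta T$ and $\delta$ small. There the squared modulus of the kernel in (9) is at least
$$C^{-1}\big|\check g\big(\textstyle\sum\lambda_k\big)\big|^2\,|\lambda|^{-(r-1)d}.$$
Integrate over $\sum\lambda_k$ in a fixed ball and over $(\lambda_1,\dots,\lambda_{r-1})$ in a narrower cone, with norm between a large constant and a small multiple of $T$. For $g\ne0$ this gives a positive multiple of $\log T$.

By the variance asymptotics, it suffices to prove asymptotic normality for continuous $g$ with compact support. In Step 3 above, give every factor the weight $1-H$. Then all $\beta_i<d$ and $\sum\beta_i=2d$, so (7) shows that the contractions are bounded. They tend to zero after $k_T$ is divided by $\sqrt{\log T}$, and the fourth moment theorem applies.

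The estimates above also give the stated bounds in $L^2$. ∎

### 5.3. Proof of Theorem 2 and Corollary 1

Put $w=\psi_{j_1}(-\cdot)$ and $\eta=-\int w\tau$. Stationarity gives $\mathbb E\eta=0$. Given $\tau$, the variable $\int w\,L_\tau B$ is centered Gaussian with variance
$$\begin{aligned}\sigma^2&=-\frac12\iint w(x)w(y)\,|x-y-\tau(x)+\tau(y)|^{2H}\,dx\,dy\\&=b^2\int\Big|\int w(x)e^{i\lambda\cdot(x-\tau(x))}dx\Big|^2\frac{d\lambda}{|\lambda|^{2H+d}}.\end{aligned}\tag{10}$$
Thus $\Phi(v)=\mathbb EA(\sigma\mathsf N+v\cdot\eta)$, where $\mathsf N$ is an independent standard normal variable. If $A$ is even plus linear, then $\Phi$ is even and $c_1=0$.

For $z>0$, let
$$a_\ell(z)=\partial_y^\ell\,\mathbb EA(\sqrt z\,\mathsf N+y)\big|_{y=0}.$$
Each $a_\ell$ is real-analytic. For the deformation $\varepsilon\tau$, the conditional standard deviation $\sigma_\varepsilon$ converges uniformly to $\sigma_0>0$ as $\varepsilon\to0$. For small $\varepsilon$, the Taylor coefficients of its trend response are therefore
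$$c_\ell^\varepsilon=\frac{\varepsilon^\ell}{\ell!}\,\mathbb E\big[a_\ell(\sigma_\varepsilon^2)\,\eta^{\otimes\ell}\big].\tag{11}$$

Suppose that $\tau$ is not a translation. Then some component $v\cdot\tau$ has a nonzero covariance function with compact support. Its spectral density is real-analytic, hence positive almost everywhere. It follows that $\mathbb E(v\cdot\eta)^2>0$.

The inner integral in the second line of (10) has gradient $i\eta$ at $\lambda=0$. Hence $\sigma>0$ whenever $\eta\neq0$.

If $A$ is convex and not affine, then $A''$ is a nonzero positive measure, so $a_2>0$. Apply Fatou's lemma to the nonnegative second differences of $s\mapsto\mathbb E[A(\sigma\mathsf N+s\,v\cdot\eta)\mid\tau]$. This gives
$$2\langle c_2,v\otimes v\rangle\ge\mathbb E\big[a_2(\sigma^2)(v\cdot\eta)^2\,;\ \sigma>0\big]>0.$$
So $r\le2$. If $H\ge1-d/4$, then $\Delta\le d/2$ and $(d,H)\ne(1,1/2)$, and case (b) or (c) of Theorem 1 applies.

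Corollary 1 follows from case (c) with $r=2$, because boundedness in $L^2$ gives convergence of the first absolute moments. ∎

### 5.4. Proof of Theorem 3

Under (i), either $\Delta\ge1-H>1/2$ or $H=1/2$. Under (ii), we have $r\ge2$ and $\min(\Delta,2-H)\ge2-2H>d/2$. In both cases Theorem 1(a) applies.

Assume that (i) and (ii) both fail. Then $2-2H<d$. Put $p=1$ if $A$ is not even plus linear, and $p=2$ otherwise. In the second case $H\ge1-d/4$. By Theorem 1, it suffices to find a smooth $\tau$ with $c_p^\varepsilon\ne0$ for all small $\varepsilon>0$.

**Step 1: the activation.** If $a_1$ is constant, uniqueness of the Laplace transform shows that the odd part of $A$ is linear. If $a_2=2a_0'$ vanishes identically, it shows in the same way that the even part of $A$ is constant.

Put $a=a_1-a_1(\sigma_0^2)$ if $p=1$, and $a=a_2$ if $p=2$. Then $a$ is analytic and not identically zero. Since $\mathbb E\eta=0$, formula (11) for $\ell=p$ holds with $a$ in place of $a_p$.

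If $a(\sigma_0^2)\neq0$, then $p=2$, and any smooth $\tau$ that is not a translation will do. Otherwise
$$a(\sigma_0^2+z)=\alpha_kz^k+\alpha_{k+1}z^{k+1}+O(z^{k+2})$$
with $k\ge1$ and $\alpha_k\neq0$.

**Step 2: expansion in $\varepsilon$.** Let $\tau=ue$ be smooth, with $u$ scalar and $e$ a coordinate vector. Put $\rho(x)=|x|^{2H}/2$. Since $|u(x)-u(y)|\le C|x-y|$, Taylor's formula in (10) gives, uniformly in the realization,
$$\sigma_\varepsilon^2=\sigma_0^2+\varepsilon\,\xi(u)+\varepsilon^2\zeta(u)+O(\varepsilon^3).$$
The coefficients are
$$\xi(u)=\int\chi_1u,\qquad\zeta(u)=\int\chi_2u^2+\iint(wu)(x)\,(wu)(y)\,\partial_e^2\rho(x-y)\,dx\,dy,$$
where $\chi_1=2w\cdot(w\star\partial_e\rho)$ and $\chi_2=-w\cdot(w\star\partial_e^2\rho)$. These integrals converge absolutely, because $2-2H<d$ makes $\partial_e^2\rho$ locally integrable.

We need two facts about these kernels. First, $\rho(x)=b^2\int(1-\cos\lambda\cdot x)|\lambda|^{-2H-d}d\lambda$, so
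$$\int\chi_2=-b^2\int|\hat w(\lambda)|^2(\lambda\cdot e)^2|\lambda|^{-2H-d}\,d\lambda<0.\tag{12}$$
Second, by Euler's identity for $\rho$, the sum of $\int\chi_1(x)(x\cdot e)\,dx$ over the $d$ choices of $e$ equals $-2H\sigma_0^2$. We can therefore fix $e$ so that $\chi_1\ne0$.

Write $\eta(u)=-\int wu$ and
$$\mathcal P(u)=\eta(u)^p\big(k\alpha_k\,\xi(u)^{k-1}\zeta(u)+\alpha_{k+1}\,\xi(u)^{k+1}\big).$$
By (11),
$$p!\,\langle c_p^\varepsilon,e^{\otimes p}\rangle=\varepsilon^{p+k}\alpha_k\,\mathbb E[\eta(u)^p\xi(u)^k]+\varepsilon^{p+k+1}\,\mathbb E\mathcal P(u)+O(\varepsilon^{p+k+2}).$$
Whether or not the first coefficient vanishes, it suffices to arrange that $\mathbb E\mathcal P(u)\ne0$.

**Step 3: a single bump.** For $u\in C_c^\infty$, let $J(u)=\int\mathcal P(u(x+\cdot))\,dx$. We claim that $J$ is not identically zero.

Suppose that it is. Take $u,\phi\in C_c^\infty$ and put $u_N(y)=u(y)+\phi(y)\sin(Ny\cdot e)$. Fix $x$ and let $N\to\infty$. By the Riemann–Lebesgue lemma, the values of $\eta$ and $\xi$ at $u_N(x+\cdot)$ converge to their values at $u(x+\cdot)$, while
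$$\zeta(u_N(x+\cdot))\to\zeta(u(x+\cdot))+\frac12\int\chi_2(y)\,\phi(x+y)^2\,dy.$$
The factor $\eta(u_N(x+\cdot))$ decays exponentially in $x$, uniformly in $N$, and the other factors are bounded. Dominated convergence in $J(u_N)-J(u)=0$ gives
$$\int\phi^2\,(\Gamma\star\chi_2)=0,\qquad\Gamma(x)=\eta(u(x+\cdot))^p\,\xi(u(x+\cdot))^{k-1}.$$

Since $\phi$ is arbitrary, $\Gamma\star\chi_2=0$. By (12), $\hat\Gamma$ vanishes near the origin. As $\Gamma$ is continuous and decays exponentially, $\hat\Gamma$ is real-analytic, and so $\Gamma\equiv0$.

Taking $x=0$ gives $\eta(u)^p\xi(u)^{k-1}=0$ for every $u\in C_c^\infty$. This is impossible, because $\eta$ and $\xi$ are nonzero linear functionals. Hence $J(u_0)\ne0$ for some $u_0$.

**Step 4: a stationary deformation.** Define $u$ by (2) with this $u_0$ and with Bernoulli marks of mean $\vartheta$. The functional $\mathcal P(u)$ is the integral of $u(y_1)\cdots u(y_{p+k+1})$ against a finite signed measure. Expanding the product shows that $\mathbb E\mathcal P(u)$ is a polynomial in $\vartheta$.

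The linear term of this polynomial comes from the products that involve a single point of $\Pi$. Its coefficient is $\nu J(u_0)\neq0$. Hence $\mathbb E\mathcal P(u)\neq0$ for small $\vartheta>0$. ∎

### 5.5. Proof of Theorem 4

Let $Q(\varphi)$ be the quadratic form in Lemma 2(iii) at $\varepsilon=0$. It is the second derivative of $\mathbb E\,\mathcal N(B+\delta\varphi)$ at $\delta=0$.

**Step 1: small deformations.** Let $\tau=ue$ be smooth. For small $\varepsilon$ the map $\mathrm{id}-\varepsilon\tau$ is a diffeomorphism. Put $u^\varepsilon=u\circ(\mathrm{id}-\varepsilon\tau)^{-1}$. Then
$$L_{\varepsilon\tau}B-s\varepsilon u=L_{\varepsilon\tau}(B-s\varepsilon u^\varepsilon).$$
The functions $u^\varepsilon$ are uniformly bounded in $C^{d+1}$ and converge to $u$ in $C^{d+1}$ on compact sets. Lemma 2 and dominated convergence give
$$2\varepsilon^{-2}\langle c_2^\varepsilon,e\otimes e\rangle\to\mathbb EQ(u).$$

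Take $u$ as in (2), with independent symmetric signs as marks. Each term of the series in Lemma 2(iii) involves $O(R^d)$ points of $\Pi$, and the cross terms have mean zero. Hence
$$\mathbb EQ(u)=\nu\int Q(u_0(\cdot-x))\,dx.\tag{13}$$
It remains to find $u_0$ for which this integral is nonzero.

**Step 2: a trace identity.** For $\varphi\in C_c^\infty$, the Cameron–Martin formula gives $Q(\varphi)=\langle\mathbf Q\varphi^\sharp,\varphi^\sharp\rangle$, where
$$\langle\mathbf Qh,h\rangle=\mathbb E\big[\mathcal N(B)(h^2-\|h\|^2)\big].$$
The self-adjoint operator $\mathbf Q$ is twice the second-chaos kernel of $\mathcal N(B)$, so it is Hilbert–Schmidt. We show that it is of trace class and that
$$\operatorname{Tr}\mathbf Q=\mathbb E\,\mathcal N(B).\tag{14}$$
The trace-class property of such Hessians goes back to Gross [17].

Let $(h_i)$ be an orthonormal eigenbasis, with eigenvalues $q_i=\mathbb E[\mathcal N(B)(h_i^2-1)]$. For a finite set $I$, put
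$$B_I=\mathbb E[B\mid h_i,\ i\in I],\qquad y_I(s)=\mathbb E\,\mathcal N(B+sB_I).$$
Adding $sB_I$ multiplies the coordinates $h_i$, $i\in I$, by $1+s$. Differentiating their Gaussian density gives $y_I'(0)=\sum_{i\in I}q_i$. By (3), $|y_I'(0)|\le\int K(x)|x|^Hdx$ for every $I$. Thus $\sum|q_i|<\infty$.

By homogeneity, $\mathcal N(B+sB)=(1+s)\mathcal N(B)$ for $s>-1$. Comparing $B+sB_I$ with $B+sB$ in (3) gives
$$\Big|\sum_{i\in I}q_i-\mathbb E\,\mathcal N(B)\Big|\le\int K(x)\,\mathbb E|B(x)-B_I(x)|\,dx.$$
The right side tends to zero as $I$ exhausts the basis. This proves (14).

**Step 3: averaging over scales.** Take a nonzero radial $\varphi\in C_c^\infty$ and put $\varphi_{a,x}=\varphi((\cdot-x)/a)$. For $h=\sum_k\mu_kB(x_k)$, write $\hat h(\lambda)=\sum_k\mu_k(e^{i\lambda\cdot x_k}-1)$. Plancherel's identity gives
$$\int\langle h,\varphi_{a,x}^\sharp\rangle^2\,dx=(2\pi)^{-d}a^{2d}\int|\hat h(\lambda)|^2|\hat\varphi(a\lambda)|^2\,d\lambda.$$
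Integrate against $a^{2H-d-1}da$ over $(0,\infty)$. By (1), the result is $C_\varphi\|h\|^2$ with $0<C_\varphi<\infty$. This identity extends to all $h\in\mathfrak H$ by density.

Apply it to each $h_i$ and sum against the absolutely summable $q_i$. By (14),
$$\int_0^\infty\Big(\int Q(\varphi_{a,x})\,dx\Big)a^{2H-d-1}\,da=C_\varphi\operatorname{Tr}\mathbf Q\neq0.$$
So (13) is nonzero for $u_0=\varphi(\cdot/a)$ and some $a>0$. Then $c_2^\varepsilon\ne0$ for all small $\varepsilon>0$, and Theorem 1 gives the last assertion. ∎

### 5.6. Proof of Theorem 5

Write $T=2^j$ and $\varepsilon=\varepsilon_j$, and note that $\varepsilon\to0$. Choose $L\ge2$ with $(L+1)(1-H)>d/2$. The corresponding $\gamma$ exceeds $d/2$.

For the modulus, $a_2(z)=\sqrt{2/(\pi z)}$. By (11), we have $c_1^\varepsilon=0$, $\varepsilon^{-2}c_2^\varepsilon\to c$ and $c_\ell^\varepsilon=O(\varepsilon^\ell)$. Define $E^\varepsilon$ by
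$$F^\varepsilon-\mathbb EF^\varepsilon=(F^0-\mathbb EF^0)+\sum_{\ell=2}^L\mathcal W(c_\ell^\varepsilon)+E^\varepsilon.$$
We apply $T^{d/2}M_T(\cdot,g)$ to each term.

- The coefficients $c_0,\dots,c_L$ of $E^\varepsilon$ vanish, and $[E^\varepsilon]_{L+4}\to0$ by Lemma 2(i). By (4) and (5), its contribution tends to zero in $L^2$.
- By (8) with $L=1$, each term with $\ell\ge3$ contributes $O(\varepsilon^\ell T^{d/2-2+2H})=O(\varepsilon)$.
- By (9), the term $\ell=2$ contributes $sV_c$, built from $W_T$, up to an error that tends to zero in $L^2$.
- By Proposition 1, the first term converges in law to $\kappa_0V_0$.

It remains to prove independence. The functional $F^0$ and its local approximations are even in $B$, so they are orthogonal to the first chaos. Add finitely many variables $\int\varphi_k\,dW_T$, with fixed kernels $\varphi_k$, to the vector in Step 3 of the proof of Proposition 1. The fourth moment theorem shows that they are asymptotically independent of the first term.

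The multiple integral defining $V_c$ is approximated in $L^2$, uniformly in $T$, by polynomials in such variables. This gives joint convergence to independent limits. ∎

## Appendix A. Proof of Lemma 1

For a finite sum $h=\sum_k\mu_kB(x_k)$, put $h[\varphi]=\sum_k\mu_k(\varphi(x_k)-\varphi(0))$, and define $\hat h$ as in Section 5.5. If $\varphi\in C_c^\infty$, then $h[\varphi]=(2\pi)^{-d}\int\hat h\,\hat\varphi$. By (1) and the Cauchy–Schwarz inequality,
$$|h[\varphi]|\le C\|h\|\Big(\int|\hat\varphi(\lambda)|^2|\lambda|^{2H+d}\,d\lambda\Big)^{1/2}\le C\|h\|\,\|\varphi\|_{W^{d+1,2}}.$$
The Riesz representation theorem gives (i).

By self-similarity, it suffices to prove (ii) and (iii) for $R=1$. Let all $|x_k|\le1$. Put $N=1$ in general, and $N=2$ if $m(h)=0$. Then $h[\cdot]$ annihilates polynomials of degree less than $N$. Subtracting a Taylor polynomial from $\varphi$ and multiplying by $\chi$ gives
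$$|h[\varphi]|\le C\|h\|\max_{N\le|\alpha|\le d+1}\ \sup_{|y|\le2}|\partial^\alpha\varphi(y)|.\tag{15}$$
Taking $N=1$ and linear $\varphi$ proves (ii). Finite sums are dense in $\mathfrak H_1^0$ as well, since an approximating sum can be corrected by multiples of the $G_i$.

For $|x|\le8$, (iii) follows from the Cauchy–Schwarz inequality. For $|x|>8$, the covariance $\mathbb E[h(0)h'(x)]$ is obtained by applying $h[\cdot]$ in $y$ and $h'[\cdot]$ in $y'$ to $-\frac12|x+y'-y|^{2H}$. Using (15) in each variable bounds it by $C\|h\|\|h'\|\,|x|^{2H-N-N'}$. Since the weights are $N-H$ and $N'-H$, this is (iii). ∎

## Appendix B. Proof of Lemma 2

Choose an integer $k_0\ge1$ with $|\tau|\le k_0$. Put $F^{(0)}=0$ and, for $R\ge1$,
$$F^{(R)}[X]=\mathcal N\big(\mathbf 1_{\{|x|\le R-k_0\}}\,(L_{\varepsilon\tau}X-X(0))\big),\qquad F_R^\varepsilon[X]=F^{(R)}[X]-F^{(R-1)}[X].$$
Then $F_R^\varepsilon=F_R^\varepsilon[B]$ is $R$-local. Let $\varphi$ be Lipschitz. By (3) and the rapid decrease of $K$, the series $\sum_RF_R^\varepsilon[B+\varphi]$ converges to $\mathcal N(L_{\varepsilon\tau}(B+\varphi))$, and
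$$\big(\mathbb E_B|F_R^\varepsilon[B+\varphi]|^2\big)^{1/2}\le C_p\,(1+\operatorname{Lip}\varphi)\,R^{-p}\quad\text{for every }p.\tag{16}$$
Together with (3) and $\mathbb E_B|L_{\varepsilon\tau}B(x)-B(x)|^2\le(\varepsilon k_0)^{2H}$, this proves (i).

Suppose that $h\in\mathfrak H$ satisfies $\mathbb E[hB(x)]=\varphi(x)-\varphi(0)$ for $|x|\le R$. The Cameron–Martin formula gives
$$\mathbb E_BF_R^\varepsilon[B+\delta\varphi]=\mathbb E_B\big[F_R^\varepsilon\,e^{\delta h-\delta^2\|h\|^2/2}\big]=\sum_\ell\frac{\delta^\ell}{\ell!}\,\mathbb E_B\big[F_R^\varepsilon\,I_\ell(h^{\otimes\ell})\big].\tag{17}$$
The same formula can be applied around any point $\delta_0$. It bounds the $\ell$-th derivative at $\delta_0$ by
$$\sqrt{\ell!}\,\|h\|^\ell\,\big(\mathbb E_B|F_R^\varepsilon[B+\delta_0\varphi]|^2\big)^{1/2}.$$
If $\|h\|$ grows at most polynomially in $R$, then (16) allows the sum over $R$ to be differentiated term by term, with bounds that are uniform in $\varepsilon$ and $\tau$.

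For (iii), take $h=\varphi_R$, whose norm is bounded by Lemma 1(i).

For (ii), take $\varphi(x)=v\cdot x$, and let $h\in\mathfrak H_R$ represent the functional $v\cdot m$. This $h$ is linear in $v$ and has norm at most $CR|v|$, so the same argument bounds all mixed derivatives in $v$. After averaging over $\tau$, the coefficient of $\delta^\ell$ in (17) is $\langle f_\ell,h^{\otimes\ell}\rangle=\langle c_\ell(F_R^\varepsilon),v^{\otimes\ell}\rangle$, where $f_\ell$ is the $\ell$-th kernel of $\mathbb E[F_R^\varepsilon\mid B]$. Summing over $R$ proves (ii). ∎
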